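# Optimal cubature for the differential entropy of Gaussian mixture evidences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian mixture surrogates reduce the evaluation of expected information gain to computing the differential entropy of a known mixture. We ask how many cubature nodes this takes if the rule must work for every mixture, whatever the number of components and the signal-to-noise ratio. In $d$ dimensions, the best rule with nonnegative weights for the noise variable needs $\Theta(\log^{2d}(1/\varepsilon))$ nodes for accuracy $\varepsilon$, with or without randomization. We find the leading constant for $d=1,8,24$. In one dimension the optimal $N$-point error is $\exp(-(\frac{\pi}{2}+o(1))\sqrt{3N})$, whereas Gauss–Hermite quadrature cannot do better than $\exp(-O(N^{1/3}))$. We also find the sharp worst-case rate of lattice rules in the data space. In fixed dimension, this gives a deterministic algorithm whose cost is nearly linear in the number of components and polylogarithmic in $1/\varepsilon$.

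**Keywords:** Bayesian optimal experimental design, differential entropy, Gaussian mixture model, optimal cubature, cumulants, sphere packing.

**Mathematics Subject Classification:** 62K05, 65D30, 65D32, 94A17

## 1 Introduction

Selecting an experiment by its expected information gain requires repeated evaluation of a nested integral. Under additive Gaussian noise, the gain equals the differential entropy of the evidence up to a known constant. Chen, Helin, Hyvönen and Suzuki [3] approximate this entropy in two stages. They first replace the evidence by a Gaussian mixture model (GMM) centered at $M$ values of the forward map. They then estimate the entropy of the mixture by Monte Carlo (MC).

Their analysis counts forward solves and leaves the cost of the second stage open. With direct evaluation of the mixture, that stage takes $O(M\varepsilon^{-2})$ operations for accuracy $\varepsilon$. In their PDE experiment they use a Möbius-transformed lattice rule instead, and note that their theory does not cover it. This paper is about the second stage.

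After whitening, the data are $Y=S+Z\in\mathbb R^d$. Here $S$ is the output of the forward map, with law $P$, and $Z$ is an independent standard Gaussian vector with density $\phi$. The evidence is $p=P*\phi$, and the surrogate of [3] is the case $P=\frac1M\sum_m\delta_{z_m}$. The entropy is

$$\operatorname{Ent}(p)=-\iint \log p(z+t)\,\phi(t)\,dt\,P(dz).$$

By a *rule* we mean a sum $Q(f)=\sum_{n=1}^N w_nf(t_n)$ with $w_n\ge0$ and $\sum_n w_n=1$. Its nodes and weights may be random, but they do not depend on $P$. Using it for the noise variable gives the estimator

$$J_Q(P)=-\int Q\big(\log p(z+\cdot)\big)\,P(dz).$$

Write $\|\cdot\|$ for the root mean square over the randomization, and set

$$e(Q)=\sup_P\|J_Q(P)-\operatorname{Ent}(p)\|,$$

where $P$ ranges over all probability measures with $\operatorname{Ent}(p)<\infty$. Our question is: *what is the smallest number $N_d(L)$ of nodes for which $e(Q)\le e^{-L}$ is possible?*

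Uniformity in $P$ matters because the mixture changes with the design, the sample and the noise level. It also rules out a direct appeal to the theory of analytic integrands. For two means $\pm r$ on the line, $\log p$ has singularities at distance $\pi/(2r)$ from the real axis, so the integrands share no strip of analyticity.

### 1.1 Our contribution

For $|x|\le\sqrt{2L}$, put

$$r_L(x)=\max\big\{|x|,\sqrt{2L/3}\big\},\qquad \rho_L(x)=\frac{r_L(x)}{\pi^2}\Big(L-\frac{r_L(x)^2}{2}\Big),\tag{1}$$

and let $\rho_L=0$ elsewhere. By scaling, $\int\rho_L^d\,dx=A_dL^{2d}$ with $A_d=\int\rho_1^d\,dx$. In particular, $A_1=4/(3\pi^2)$.

Two sphere packing constants enter the answer. Let $\beta_d$ be the smallest covolume of a lattice in $\mathbb R^d$ with minimal distance one. Write $\hat f(\xi)=\int f(y)e^{-2\pi i\xi\cdot y}dy$. Call a nonzero, real, even, continuous and integrable function $f$ *admissible* if $\hat f\ge0$ everywhere and $f\le0$ outside the unit ball. Let $\alpha_d$ be the supremum of $\hat f(0)/f(0)$ over admissible $f$. This is the linear programming bound of Cohn and Elkies [4], and $0<\alpha_d\le\beta_d$.

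- Theorems 2 and 3 show that, as $L\to\infty$,
$$(\alpha_d-o(1))A_dL^{2d}\le N_d(L)\le(\beta_d+o(1))A_dL^{2d}.\tag{2}$$
The two sides agree for $d=1,8,24$. The upper bound comes from a deterministic graded lattice with node density $\beta_d\rho_L^d$.
- Corollary 3 shows that Gauss–Hermite nodes and Möbius-transformed nodes miss the optimal order.
- Theorem 1 treats the rule that sums $p\log p$ over a lattice in the data space. For a grid of width $h$, its worst-case error is $\exp(-\frac32(\pi^2/h)^{2/3})$, up to powers of $h$ and a factor $1+\log M$.
- Corollary 2 carries out the second stage of [3] deterministically, with $O(M\log^{2d}(M/\varepsilon))$ operations and one sort. It needs no assumption on the prior, the forward map or the noise level.

Table 1 compares these results with earlier guarantees.

| Method | Nodes for error $\varepsilon=e^{-L}$ | Scope |
|---|---|---|
| MC [3] | $O(\varepsilon^{-2})$ | fixed model |
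| Quasi-Monte Carlo outer rules [2, 3, 14] | a power of $1/\varepsilon$ | fixed model, under regularity assumptions |
| Gauss–Hermite (Corollary 3) | at least $(\frac{8}{27\pi^2}-o(1))L^3$ | all mixtures |
| Möbius nodes (Corollary 3) | at least $C^{-1}L^{5/2}$ | all mixtures |
| Graded lattice (Theorems 2, 3) | $(\frac{4}{3\pi^2}+o(1))L^2$, optimal | all mixtures |

*Table 1: Node counts for $d=1$.*

### 1.2 Other related work

The sampling error of the first stage is studied in [3, 9]. Polynomial approximations of the entropy of a known mixture appear in [6, 12, 13]. Componentwise Gauss–Hermite quadrature, which is an estimator of the form $J_Q$, is standard in communications [1] and is used for mixture entropy in [17].

For the expected information gain, the strongest rates we know of are due to Bartuska, Liu and Tempone [2]. They obtain superpolynomial convergence for the inner integral, but only algebraic convergence for the outer integral, which contains the noise. We know of no earlier superpolynomial bound that is uniform over all mixtures, and of no lower bound for this problem.

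For the trapezoidal rule on analytic functions, see [20]. The suboptimality of Gauss–Hermite quadrature in linear function spaces is discussed in [15, 19], and the Möbius-transformed rule is from [18]. Lower bounds in those spaces do not transfer to our problem, because logarithms of mixtures form a small nonlinear class and errors can cancel between components.

Several of our tools are borrowed. Derivatives of $\log p$ are known to be posterior cumulants [8], and prior-independent bounds on posterior moments are used in [10]. The link between efficient sampling lattices and dense packings is classical [16]. Linear programming bounds for cubature go back to [7].

### 1.3 Outline

Section 2 bounds the derivatives of the log-evidence. Section 3 constructs the rules, and Section 4 proves the lower bound, using an integral representation from Appendix A. Section 5 concludes. Throughout, $\theta$ is a unit vector, and $C$ is a constant that may change between occurrences and depends only on $d$ unless stated otherwise.

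## 2 Derivative bounds for the log-evidence

We start with an inequality for the $k$th cumulant $\kappa_k$ of a real random variable.

**Lemma 1.** *If $k\ge1$ and $\mathbb E|W|^k<\infty$, then*

$$|\kappa_k(W)|\le100\pi\,(k+1)!\,(2/\pi)^k\,\mathbb E|W|^k.$$

*Proof.* We may assume $k\ge2$ and $\mathbb E|W|^k>0$. Define $r$ by $r^k=25k\,\mathbb E|W|^k$, put $a=\frac{\pi}{2r}(1-\frac1k)$, and consider the entire function

$$g(\zeta)=\mathbb E\big[e^{\zeta W};|W|\le r\big]+\sum_{j=0}^k\frac{\zeta^j}{j!}\,\mathbb E\big[W^j;|W|>r\big].$$

Its derivatives at zero up to order $k$ are the moments of $W$. Hence $\kappa_k(W)=(\log g)^{(k)}(0)$.

Let $|\zeta|\le a$. The event $|W|\le r$ has probability at least $49/50$, and on it

$$\operatorname{Re}e^{\zeta W}\ge e^{-\pi/2}\sin\frac{\pi}{2k}\ge \frac{e^{-\pi/2}}{k}.$$

Moreover, $\mathbb E[|W|^j;|W|>r]\le r^j/(25k)$ for $j\le k$, so the finite sum has modulus at most $e^{\pi/2}/(25k)$. Since $e^\pi<24.5$, we get $\operatorname{Re}g(\zeta)>0$.

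Thus $\log g$ is analytic on the closed disc, and $|\operatorname{Im}\log g|\le\pi/2$. The $k$th Fourier coefficient of $\operatorname{Im}\log g$ on the boundary circle is $\kappa_ka^k/(2i\,k!)$. Therefore $|\kappa_k|\le\pi k!\,a^{-k}$, and $(1-1/k)^{-k}\le4$ finishes the proof. ∎

**Remark 1.** The base $2/\pi$ is optimal, since a random sign has $|\kappa_k|\sim2(k-1)!(2/\pi)^k$ for even $k$. Zhang [22] obtains the bases $1/\log 2$ in general, about $1/1.146$ for centered variables and about $1/1.317$ for symmetric ones. The constant in (2) depends on having the optimal base.

**Corollary 1.** *For every $P$, $y$ and $k\ge1$, with an absolute constant $C$,*

$$|\partial_\theta^k\log p(y)|\le C(k+1)!\,(2/\pi)^k\,\mathbb E\big[1+|\theta\cdot Z|^k\,\big|\,Y=y\big].$$

*Proof.* We have $p(y+s\theta)=p(y)e^{-s^2/2}\,\mathbb E[e^{-s\theta\cdot Z}\mid Y=y]$. Take logarithms, differentiate at $s=0$, and apply Lemma 1 to the conditional law of $-\theta\cdot Z$. ∎

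Averaging over $y$ removes the dependence on $P$. The result is a Gevrey bound of order $3/2$ for the entropy integrand. Set $H_p=1+(\mathbb E\log^2p(Y))^{1/2}$.

**Proposition 1.** *For every $P$ and $k\ge1$, with an absolute constant $C$,*

$$\|\partial_\theta^k(p\log p)\|_{L^1}\le CH_p\,k^{3/2}(2/\pi)^k(k/e)^{3k/2}.$$

*Proof.* Let $Z_1,Z_2$ be independent standard normal variables, and let $\nu=(\mathbb E|Z_1|^k)^{1/k}$. With the Hermite polynomials $\mathrm{He}_j(s)=\mathbb E(s+iZ_2)^j$, we have

$$\partial_\theta^jp(y)=(-1)^jp(y)\,\mathbb E[\mathrm{He}_j(\theta\cdot Z)\mid Y=y].$$

For $0\le j<k$, the $L^{k/j}$ norm of $\mathrm{He}_j(Z_1)$ is at most $(2\nu)^j$. The $L^{k/(k-j)}$ norm of $1+|Z_1|^{k-j}$ is at most $3\nu^{k-j}$. Conditional expectation contracts these norms, so Corollary 1 and Hölder's inequality give

$$\binom kj\int|\partial_\theta^jp|\,|\partial_\theta^{k-j}\log p|\,dy\le C(k+1)!\,(2/\pi)^k\nu^k\,\frac{\pi^j}{j!}.$$

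By Cauchy–Schwarz, the remaining term of the Leibniz formula satisfies $\int|\partial_\theta^kp||\log p|\le\sqrt{k!}\,H_p$. Sum over $j$, and use $\nu^k\le C(k/e)^{k/2}$ and Stirling's formula. ∎

For the estimator $J_Q$ we need a bound that is local in the noise variable. Define

$$f_z(t)=\log p(z)-\log p(z+t),\qquad \mu_k(s)=\sup_{v\ge s}v^{k+d+1}e^{-v^2/2}.$$

The supremum is attained at some $v\ge\sqrt{k+1}$, so $\mu_{k+1}\ge\sqrt{k+1}\,\mu_k$. Consequently,

$$\mu_{k-j}(s)\le\mu_k(s)/\sqrt{j!},\qquad 0\le j\le k.\tag{3}$$

**Proposition 2.** *For every $P$ and $t$, we have $\mathbb E|f_S(t)|\le C(1+|t|^2)$ and*

$$\phi(t)\,\mathbb E|\partial_\theta^kf_S(t)|\le C(k+1)!\,(2/\pi)^ke^{|t|}\mu_k(|t|),\qquad k\ge0.\tag{4}$$

*Proof.* Partition $\mathbb R^d$ into cubes $I$ of diameter one. If $z\in I$, then $p(z+t)\ge P(I)\phi(t)e^{-|t|-1/2}$. For any $g\ge0$, it follows that

$$\begin{aligned}\phi(t)\int\mathbb E[g(Z)\mid Y=z+t]\,P(dz)&=\phi(t)\iint\frac{(g\phi)(z+t-z')}{p(z+t)}\,P(dz)P(dz')\\&\le e^{|t|+1/2}\int\sum_I\sup_{z\in I}(g\phi)(z+t-z')\,P(dz')\\&\le Ce^{|t|}\sup_v\,(1+|v|)^{d+1}(g\phi)(v).\end{aligned}$$

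Take $g(v)=|v|^k\mathbf 1_{|v|>s}$ with $s\ge1$. By Corollary 1, for $k\ge1$,

$$\phi(t)\,\mathbb E|\partial_\theta^kf_S(t)|\le C(k+1)!\,(2/\pi)^k\big(s^k\phi(t)+e^{|t|}\mu_k(s)\big).$$

The choice $s=\max\{1,|t|\}$ gives (4) for $k\ge1$.

For $k=1$ and $s=2|t|+d+2$ we have $e^{|t|}\mu_1(s)\le C\phi(t)$, so $\mathbb E|\partial_\theta f_S(t)|\le C(1+|t|)$. Since $f_z(0)=0$, integrating along a segment gives the first claim. That claim implies (4) for $k=0$. ∎

## 3 Lattice based entropy estimators

For a lattice $\Lambda$, let $|\Lambda|$ be its covolume and $\Lambda^*$ its dual.

**Lemma 2.** *Suppose $\Lambda^*$ has minimal distance $\rho$, and $g$ is smooth and integrable together with all its derivatives. For $k\ge d+1$ and every shift $\Delta$,*

$$\Big||\Lambda|\sum_{y\in\Lambda+\Delta}g(y)-\int g\Big|\le C(2\pi\rho)^{-k}\sup_\theta\|\partial_\theta^kg\|_{L^1}.$$

*Proof.* By Poisson summation, the error is $\sum_{\xi\in\Lambda^*\setminus\{0\}}\hat g(\xi)e^{2\pi i\xi\cdot\Delta}$. In each term, integrate by parts $k$ times in the direction of $\xi$. A ball of radius $j\rho$ contains at most $(2j+1)^d$ points of $\Lambda^*$, so $\sum_{\xi\ne0}(\rho/|\xi|)^k\le C$. ∎

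### 3.1 A lattice in the data space

**Theorem 1.** *Suppose $\Lambda^*$ has minimal distance $\rho\ge C$. For every $P$ with $H_p<\infty$ and every $\Delta$,*

$$\Big|\operatorname{Ent}(p)+|\Lambda|\sum_{y\in\Lambda+\Delta}p(y)\log p(y)\Big|\le CH_p\,\rho\,e^{-\frac32(\pi^2\rho)^{2/3}}.$$

*Conversely, for some mixture of two equally weighted components, the root mean square of the error over a uniform shift is at least $C^{-1}\rho^{-5/3}e^{-\frac32(\pi^2\rho)^{2/3}}$.*

*Proof.* The upper bound follows from Lemma 2 and Proposition 1 with $k=\lfloor(\pi^2\rho)^{2/3}\rfloor$.

For the converse, let $\rho\theta$ be a shortest vector of $\Lambda^*$. Put $\omega=2\pi\rho$, $r=(\pi^2\rho)^{1/3}$ and $P=\frac12(\delta_{r\theta}+\delta_{-r\theta})$. Then $p(y)=e^{-r^2/2}\phi(y)\cosh(r\theta\cdot y)$. By Parseval's identity, the root mean square error is at least $|\widehat{p\log p}(\rho\theta)|$. Up to $O(\omega^2e^{-\omega^2/2})$, this Fourier coefficient is

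$$\frac{e^{-r^2/2}}{\sqrt{2\pi}}\int_{\mathbb R}e^{-s^2/2}\cosh(rs)\log\cosh(rs)\,e^{i\omega s}\,ds.$$

Continue $\log\cosh(rs)$ to the half-planes $\pm\operatorname{Re}s>0$ as $\pm rs-\log2+\log(1+e^{\mp2rs})$. Move both half-lines of integration up to the height $\pi/r$. The horizontal parts contribute $O(r^2e^{r^2/2-\pi\omega/r})=O(r^2e^{-3r^2/2})$ to the integral.

On the imaginary axis, the two continuations agree below the height $\pi/(2r)$ and differ by $2\pi i$ above it. The vertical parts therefore contribute a term of modulus

$$2\pi\int_{\pi/(2r)}^{\pi/r}e^{v^2/2}|\cos(rv)|\,e^{-\omega v}\,dv\ge C^{-1}r\omega^{-2}e^{-r^2}.$$

This term dominates for large $\rho$ and gives the claim. ∎

**Corollary 2.** *Let $P=\frac1M\sum_m\delta_{z_m}$ and $0<\varepsilon\le1/2$. A deterministic algorithm computes $\operatorname{Ent}(p)$ within $\varepsilon$ using $CM\log^{2d}(M/\varepsilon)$ arithmetic operations and evaluations of elementary functions, and one sort of a list of that length.*

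*Proof.* Put $L=\log(M/\varepsilon)$, $h=(C_1L^{3/2})^{-1}$ and $R=C_1\sqrt L$, with $C_1=C_1(d)$ large. For each $m$, list the pairs $(y,\phi(y-z_m)/M)$ with $y\in h\mathbb Z^d$ and $|y-z_m|\le R$. There are at most $CML^{2d}$ pairs. Sort them by $y$, add the values belonging to each $y$ to get $\tilde p(y)$, and return $-h^d\sum_y\tilde p(y)\log\tilde p(y)$.

Since $0\le-\log p(Y)\le\log M-\log\phi(Z)$, we have $H_p\le C(1+\log M)$. By Theorem 1, the untruncated sum has error at most $\varepsilon/2$. The function $s\log s$ is $\frac12$-Hölder on $[0,1]$, so truncation changes the sum by at most

$$Ch^d\sum_y\sqrt{p(y)-\tilde p(y)}\le\frac{Ch^d}{\sqrt M}\sum_m\sum_{|y-z_m|>R}\sqrt{\phi(y-z_m)}\le C\sqrt M\,e^{-R^2/8}\le\frac\varepsilon2.\qquad∎$$

If this algorithm replaces the second loop of [3, Algorithm 1], the term $1/N$ in the mean squared error bounds of [3] becomes $\varepsilon^2$. For their first-order quasi-Monte Carlo surrogate, $M$ is about $\varepsilon^{-1}$. The cost of the second stage then falls from about $\varepsilon^{-3}$ to about $\varepsilon^{-1}$.

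### 3.2 A graded lattice in the noise space

The profile (1) has a simple interpretation. Two components at distance $r$ on opposite sides of a point create a singularity at distance $\pi/(2r)$ from it, where the density is about $e^{-r^2/2}$. Seen from a component at distance $|x|$, the relevant radii are $r\ge|x|$. The number $\rho_L(x)$ is the least $\rho$ such that $e^{-r^2/2-\pi^2\rho/r}\le e^{-L}$ for all these radii.

**Theorem 2.** *There are deterministic rules with $e(Q)\le e^{-L}$ and at most $(\beta_d+o(1))A_dL^{2d}$ nodes.*

*Proof.* **Construction.** Let $L$ be large and $\ell=L^{1/4}$. Fix a probability density $\psi$ supported in the unit ball, with $\|\partial_\theta^j\psi\|_{L^1}\le C^{j+1}j!^{5/4}$ for all $j$ and $\theta$. Such Gevrey bump functions exist [11, Section 1.3]. The functions $\chi_q=\psi*\mathbf 1_{q+[0,\ell)^d}$, $q\in\ell\mathbb Z^d$, form a partition of unity.

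Keep only those $q$ with $|q|^2\le2L-4d-4$. Fix a lattice $\Lambda$ whose dual has minimal distance one and covolume $\beta_d$. Put $\Lambda_q=\rho_L(q)^{-1}\Lambda$ and

$$\tilde Q(f)=\sum_q|\Lambda_q|\sum_{t\in\Lambda_q}(\chi_q\phi f)(t),\qquad Q=\tilde Q/\tilde Q(1).$$

Since $\rho_L(q)\ge1$, the patch $q$ has at most $(\ell+C)^d\beta_d\rho_L(q)^d$ nodes. As $\ell\to\infty$ and $\ell/\sqrt L\to0$, these bounds add up, as a Riemann sum, to $(\beta_d+o(1))A_dL^{2d}$.

**Error on one patch.** Put $r=r_L(q)$, $k'=\lfloor L-r^2/2\rfloor$ and $k=k'-d-1$. Then

$$k\ge d+1,\qquad k'\le r^2,\qquad 2\pi\rho_L(q)\ge2rk/\pi.$$

Cauchy's estimate on the unit circle gives $|\partial_\theta^j\phi(t)|\le j!\,e^{|t|+1/2}\phi(t)$. Hence $|\partial_\theta^j(\chi_q\phi)(t)|\le C^{j+1}j!^{5/4}e^{|t|}\phi(t)$. By the Leibniz formula, (4) and (3),

$$\mathbb E|\partial_\theta^k(\chi_q\phi f_S)(t)|\le C(k+1)!\,(2/\pi)^ke^{2|t|}\mu_k(|t|)\sum_{j\ge0}C^jj!^{-1/4},$$

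and the series converges.

To bound $\mu_k(|t|)$ for $t\in\operatorname{supp}\chi_q$, compare the concave function $k'\log v-v^2/2$ with its tangent at $v=r$. If $r=\sqrt{2L/3}$, the slope of the tangent lies in $[-1/r,0]$. If $r=|q|$, the slope lies in $[-r,0]$ and $|t|\ge r-C\ell$. In both cases,

$$\mu_k(|t|)\le r^{k'}e^{-r^2/2+CL^{3/4}}.$$

Now repeat the proof of Lemma 2 for $g=\chi_q\phi f_S$, taking the expectation of the modulus of each Fourier coefficient. The expected absolute error on the patch is at most

$$e^{CL^{3/4}}\,k!\Big(\frac{2r}{\pi}\Big)^ke^{-r^2/2}\Big(\frac{\pi}{2rk}\Big)^k\le e^{CL^{3/4}}e^{-k-r^2/2}\le e^{-L+CL^{3/4}}.$$

**Total error.** The number of patches is polynomial in $L$. The retained $\chi_q$ sum to one on $|t|\le\sqrt{2L}-C\ell$. Outside this ball, $\phi\,\mathbb E|f_S|$ has integral at most $e^{-L+CL^{3/4}}$ by Proposition 2.

The constant function satisfies the same bounds as $f_S$, so $|\tilde Q(1)-1|\le e^{-L+CL^{3/4}}$ as well. Since $Q$ is exact on constants,

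$$|J_Q(P)-\operatorname{Ent}(p)|\le\mathbb E\Big|Q(f_S)-\int f_S\,\phi\Big|\le e^{-L+CL^{3/4}}.$$

Replacing $L$ by $L+2CL^{3/4}$ completes the proof. ∎

## 4 A lower bound for randomized rules

Throughout this section, $Q$ is a rule with $e(Q)\le e^{-L}$, and $L$ is large. Let $\mathcal E(f)=Q(f)-\int f\phi$. Since $\mathcal E$ annihilates constants, every finite positive measure $P=\sum_jp_j\delta_{z_j}$ satisfies

$$\Big\|\sum_jp_j\,\mathcal E\big(\log(P*\phi)(z_j+\cdot)\big)\Big\|\le e^{-L}\sum_jp_j.\tag{5}$$

This controls only a sum over the components. To extract local information about $Q$, we integrate (5) over the weights $p_j$ against a kernel that cancels all but three components. The kernel is supplied by the next lemma, which is proved in Appendix A.

**Lemma 3.** *Let $D\ge2$ and $c,\eta\in\mathbb R^D$, with $|c|\le2$ and $\sum_j\eta_j=0$. Put*

$$h(a)=(c\cdot a)\,e^{i\eta\cdot a-|a|^2/2},\qquad H(v_0,\dots,v_D)=e^{v_0}h(v_1-v_0,\dots,v_D-v_0).$$

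*There is a function $K$ on $\mathbb R^D$ such that, with $u_0=0$,*

$$\partial_jH(v)=\int_{\mathbb R^D}K(u)\,e^{v_j+u_j}\log\Big(\sum_{l=0}^De^{v_l+u_l}\Big)\,du,\qquad j=0,\dots,D,\tag{6}$$

*and $|K(u)|\le C(1+|\eta|)^Ce^{\pi|\eta|_1/2-3|u|_1}$. Here $|\cdot|_1$ is the $\ell^1$ norm, and $C$ depends only on $D$.*

Let $\tau=(1+10L)^{-1/2}$, and let $\gamma$ be the density of $N(0,\tau^2I)$. We study $Q$ through the windowed Fourier transform

$$U_\xi(x)=\sum_{n=1}^N\frac{w_n}{\phi(t_n)}\,\gamma(t_n-x)\,e^{-2\pi i\xi\cdot(t_n-x)}.$$

The next proposition shows that it is nearly affine in $x$.

**Proposition 3.** *Let $L/2\le r^2\le2L$ and $|x_1|,|x_2|,|x_3|\le r$. Suppose $c_1,c_2,c_3\in[-1,1]$ satisfy $\sum_jc_j=0$ and $\sum_jc_jx_j=0$. Then, for every $\xi$,*

$$\Big\|\sum_{j=1}^3c_jU_\xi(x_j)\Big\|\le CL^{d/2}(1+|\xi|)^C\exp\Big(-L+\frac{r^2}2+\frac{\pi^2|\xi|}{r}\Big).$$

*Proof.* Write $\xi=-|\xi|\theta$. Choose the means $z_0=0$, $z_j=-x_j$ for $j=1,2,3$, and $z_4=-z_5=r\theta$.

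The matrix $10L\,I-\sum_{j\le5}z_jz_j^\top$ has eigenvalues $\lambda_1,\dots,\lambda_d\in[0,10L]$ and an orthonormal eigenbasis. For each $l$, add twenty copies of $\sqrt{\lambda_l/20}$ times the $l$th eigenvector to the list of means. This gives $z_0,\dots,z_D$ with

$$D=20d+5,\qquad |z_j|\le r,\qquad \sum_jz_jz_j^\top=10L\,I.$$

Apply Lemma 3 with $c=(c_1,c_2,c_3,0,\dots,0)$ and $\eta=(\pi|\xi|/r)(e_4-e_5)$. Evaluate (6) at $v_l=y\cdot z_l-|y|^2/2$. The argument of $h$ is then $a_l=y\cdot z_l$, and

$$c\cdot a=0,\qquad\eta\cdot a=-2\pi\xi\cdot y,\qquad|a|^2=10L|y|^2.$$

Because $c\cdot a=0$, only the derivative of that factor contributes to $\partial_jH$. Thus

$$\partial_jH(v)=c_jg(y),\qquad g(y)=e^{-2\pi i\xi\cdot y-|y|^2/(2\tau^2)},$$

where $c_0=-\sum_{j\ge1}c_j=0$.

Let $P_u=\sum_le^{u_l+|z_l|^2/2}\delta_{z_l}$. Then $\sum_le^{v_l+u_l}=(2\pi)^{d/2}(P_u*\phi)(y)$. For $y=z_j+t$ we have $v_j=(|z_j|^2-|t|^2)/2$, and (6) becomes

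$$c_je^{|t|^2/2}g(t+z_j)=\int K(u)\,e^{u_j+|z_j|^2/2}\log\big((2\pi)^{d/2}(P_u*\phi)(z_j+t)\big)\,du.$$

Apply $\mathcal E$ in the variable $t$ and sum over $j$. For fixed means the logarithm is $O(1+|t|^2+|u|_1)$, so Fubini's theorem applies.

On the left, the exact integrals cancel because $\sum_jc_j=0$. What remains is $\tau^d\sum_{j=1}^3c_jU_\xi(x_j)$. On the right, (5) and Minkowski's inequality bound the norm by

$$e^{-L+r^2/2}\int|K(u)|\sum_je^{u_j}\,du.$$

The claim follows from the bound on $K$, since $\pi|\eta|_1/2=\pi^2|\xi|/r$. ∎

We now turn this into a lower bound for the local density of nodes,

$$\mathcal D(x)=\|\gamma\|_{L^2}^{-2}\sum_{n=1}^N\gamma(t_n-x)^2,\qquad\int\mathcal D(x)\,dx=N.$$

**Proposition 4.** *Fix $0<\delta<1/4$. Uniformly in $Q$ and in $|x|^2\le2(1-2\delta)L$,*

$$\mathbb E\,\mathcal D(x)\ge(\alpha_d-o(1))\,\rho_{(1-\delta)L}(x)^d.$$

*Proof.* Constants may now depend on $\delta$. Put $L'=(1-\delta)L$, $\rho=\rho_{L'}(x)$ and $U=U_0$. Then $|U_\xi|\le U$. Also, $\rho$ is of exact order $L^{3/2}$, so $\rho\tau\to\infty$.

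We write $\mathcal R$ for any random term whose norm is $O(L^{-A})$ for every $A$, uniformly in its parameters. This property survives multiplication by powers of $L$. It also survives taking $L^1$ or $L^2$ norms over parameter sets of polynomial volume.

**Step 1: $U$ is locally almost constant and not small.** Let $R=\sqrt{2L'}$ and $b=\delta\sqrt L/2$, so that $|x|+1+b\le R$. Given distinct points with $|x_1|\le R$ and $|x_2|\le R-b$, extend the segment from $x_1$ through $x_2$ by the length $b$ to a point $x_3$. Then $x_2=\lambda x_1+(1-\lambda)x_3$ with $\lambda=b/(b+|x_1-x_2|)$.

Apply Proposition 3 with $\xi=0$ and $r=R$. Since $U(x_3)\ge0$, we obtain

$$U(x_1)\le\big(1+|x_1-x_2|/b\big)U(x_2)+\mathcal R.\tag{7}$$

Using this in both directions gives

$$|U(x+y)-U(x)|\le U(x)/b+\mathcal R,\qquad|y|\le1.\tag{8}$$

For $P=\delta_0$, (5) reads $\|\sum_nw_n|t_n|^2-d\|\le2e^{-L}$. Hence, with probability $1-o(1)$, the nodes with $|t_n|\le2\sqrt d$ carry weight at least $1/2$. On this event the integral of $U$ over the ball of radius $2\sqrt d+1$ is at least $1/4$. Integrating (7) over $x_1$ in that ball, with $x_2=x$, shows that

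$$U(x)\ge C^{-1}\quad\text{with probability }1-o(1).\tag{9}$$

**Step 2: the frequencies up to $\rho$.** Maximizing $\gamma(t-x')/\phi(t)$ over $t$ gives the deterministic bound $U(x')\le\tau^{-d}\exp\big(|x'|^2/(2-2\tau^2)\big)$. In particular, $U(x+y)\le\tau^{-d}e^{2L+2|y|^2}$ for all $y$. Since $\gamma(y)\le\tau^{-d}e^{-5L|y|^2}$,

$$\gamma(y)\big(U(x+y)+U(x)\big)\le2\tau^{-2d}e^{-2L|y|^2},\qquad|y|\ge1.\tag{10}$$

Let $|\xi|\le\rho$ and $r=r_{L'}(x)$. By (1), $r^2/2+\pi^2|\xi|/r\le L'$. Proposition 3, applied with the radius $r+1$, therefore gives

$$\tfrac12U_\xi(x+y)+\tfrac12U_\xi(x-y)-U_\xi(x)=\mathcal R,\qquad|y|\le1.$$

Integrate against $\gamma(y)$, using (10) for $|y|>1$. This yields

$$U_\xi(x)+\mathcal R=\int\gamma(y)U_\xi(x+y)\,dy=\hat V(\xi),\qquad V(y)=\gamma(y)U(x+y).$$

The second equality follows by substituting $y\mapsto t_n-x-y$ in the $n$th term. By (8), (10) and Plancherel's theorem,

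$$\Big(\int_{|\xi|\le\rho}|U_\xi(x)-U(x)\hat\gamma(\xi)|^2d\xi\Big)^{1/2}\le\frac{U(x)}{b}\|\gamma\|_{L^2}+\mathcal R.$$

Put $y_n=t_n-x$ and $\sigma_n=w_n\gamma(y_n)/(\phi(t_n)U(x))$. Then $\sigma=\sum_n\sigma_n\delta_{y_n}$ is a probability measure with $\hat\sigma(\xi)=U_\xi(x)/U(x)$. By (9), with probability $1-o(1)$,

$$\|\hat\sigma-\hat\gamma\|_{L^2(|\xi|\le\rho)}\le\frac2b\|\gamma\|_{L^2}.\tag{11}$$

**Step 3: counting nodes.** Assume (11), and let $f$ be admissible. Then $f\le f(0)$, because $\hat f\ge0$. The two sign conditions give

$$\rho^d\hat f(0)\sum_n\sigma_n^2\le\sum_{n,n'}\sigma_n\sigma_{n'}\rho^d\hat f\big(\rho(y_n-y_{n'})\big)=\int f(\xi/\rho)|\hat\sigma(\xi)|^2d\xi\le(1+o(1))f(0)\|\gamma\|_{L^2}^2.$$

On the other hand, (11), $|\hat\sigma|\le1$ and $\rho\tau\to\infty$ imply

$$\sum_n\sigma_n\gamma(y_n)=\int\hat\sigma\hat\gamma\,d\xi=(1+o(1))\|\gamma\|_{L^2}^2.$$

By Cauchy–Schwarz, the square of the left side is at most $\|\gamma\|_{L^2}^2\,\mathcal D(x)\sum_n\sigma_n^2$. Hence

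$$\mathcal D(x)\ge(1-o(1))\,\rho^d\,\hat f(0)/f(0)$$

with probability $1-o(1)$. Take the expectation, and then the supremum over $f$. ∎

**Theorem 3.** *For every $d$, the bounds (2) hold. In particular, as $L\to\infty$,*

$$N_1(L)\sim\frac{4L^2}{3\pi^2},\qquad N_8(L)\sim2^{-4}A_8L^{16},\qquad N_{24}(L)\sim2^{-24}A_{24}L^{48}.$$

*Proof.* The upper bound is Theorem 2. For the lower bound, integrate Proposition 4 over $|x|^2\le2(1-2\delta)L$ and divide by $L^{2d}$. Then let $L\to\infty$, and afterwards $\delta\to0$.

The triangle function $(1-|x|)_+$ shows that $\alpha_1=\beta_1=1$. Viazovska [21] for $d=8$, and Cohn, Kumar, Miller, Radchenko and Viazovska [5] for $d=24$, construct radial Schwartz functions with $\hat f\ge0$ and $f(0)=\hat f(0)=1$. These functions are nonpositive for $|x|\ge\sqrt2$ and $|x|\ge2$, respectively. The $E_8$ and Leech lattices have covolume one and these minimal distances. Rescaling gives $\alpha_8=\beta_8=2^{-4}$ and $\alpha_{24}=\beta_{24}=2^{-24}$. ∎

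Since Proposition 4 is local, it also shows where the standard rules have too few nodes.

**Corollary 3.** *Let $d=1$ and $e(Q)\le e^{-L}$.*

*(i) If the nodes are the zeros of $\mathrm{He}_N$, then $N\ge(\frac{8}{27\pi^2}-o(1))L^3$.*

*(ii) If the nodes are $-\cot(\pi(n/N+\Delta))$, with a fixed or random shift $\Delta$, then $N\ge C^{-1}L^{5/2}$.*

*Proof.* Since $\gamma^2$ is unimodal, nodes that are at least $s$ apart contribute at most $1/s+C\sqrt L$ to $\mathcal D(x)$.

(i) The function $\mathrm{He}_N(t)e^{-t^2/4}$ solves $u''+(N+\frac12-\frac{t^2}4)u=0$. By Sturm comparison, its zeros are at least $\pi/\sqrt{N+1/2}$ apart. Apply Proposition 4 at $x=0$, where $\rho_L(0)=\pi^{-2}(2L/3)^{3/2}$, and let $\delta\to0$.

(ii) Take $\delta=1/8$ and $x=\sqrt L$. The nodes in $[x/2,\infty)$ are at least $\pi L/(4N)$ apart. Each other node contributes at most $1/L$ to $\mathcal D(x)$. Hence $CN/L+C\sqrt L\ge C^{-1}L^{3/2}$. ∎

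Testing on mixtures whose means lie on one coordinate axis shows that (i) also bounds the number of nodes per coordinate of the tensor Gauss–Hermite rule. That rule thus needs at least order $L^{3d}$ nodes, against the optimal $L^{2d}$.

**Remark 2.** The lower bounds use only mixtures with at most $d+6$ distinct means, all in the ball of radius $\sqrt{2L}$. Their weights can be approximated by rationals, which amounts to repeating means. By Fatou's lemma, the lower bounds therefore persist if $e(Q)$ is taken only over equally weighted surrogates of the form used in [3], with $M$ arbitrary.

## 5 Conclusion

The entropy integrand of a Gaussian mixture with a common covariance obeys a Gevrey bound that does not depend on the positions of the means. As a result, in fixed data dimension the second stage of the method in [3] needs only polylogarithmic work per forward solve. For rules in the noise variable, the optimal number of nodes has order $\log^{2d}(1/\varepsilon)$, and we have identified its leading constant for $d=1,8,24$.

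In other dimensions we determine the constant only up to the ratio $\beta_d/\alpha_d$. The lower bound does not cover rules with negative weights or algorithms that adapt their nodes to the mixture. The results are asymptotic and have not been tested numerically. The costs grow exponentially with $d$, so MC remains the natural choice for high-dimensional data.

## Appendix A On superpositions of mixture logarithms

*Proof of Lemma 3.* Let $\Sigma(v)=\sum_{l=0}^De^{v_l}$ and $\Phi=\Sigma\log\Sigma-\Sigma$. Then $\partial_j\Phi=e^{v_j}\log\Sigma$. With $a_l=v_l-v_0$,

$$\partial_1\cdots\partial_D\Phi(v)=(-1)^De^{v_0}\Psi(a),\qquad\Psi(a)=\frac{(D-2)!\;e^{a_1+\dots+a_D}}{(1+e^{a_1}+\dots+e^{a_D})^{D-1}}.$$

On the contour $\operatorname{Re}s_1=\dots=\operatorname{Re}s_D=2/3$, Dirichlet's integral converges absolutely and gives

$$G(s):=\int\Psi(a)e^{-s\cdot a}\,da=\Gamma\Big(\sum_ls_l-1\Big)\prod_l\Gamma(1-s_l).$$

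Both $1/G$ and $\tilde h(s)=\int h(a)e^{-s\cdot a}da$ extend to entire functions.

Suppose $|\operatorname{Re}s_l|\le3$ for all $l$, and write $\lambda=\operatorname{Im}s$. Gaussian integration gives

$$|\tilde h(s)|\le C(1+|\lambda-\eta|)\,e^{-|\lambda-\eta|^2/2}.$$

Stirling's formula and $\sum_l\eta_l=0$ give

$$|1/G(s)|\le C(1+|\lambda|)^Ce^{\frac\pi2(|\lambda|_1+|\sum_l\lambda_l|)}\le C(1+|\lambda|)^Ce^{\frac\pi2|\eta|_1+\pi|\lambda-\eta|_1}.$$

Integrating over the contour above, define

$$K_0(u)=\frac1{(2\pi i)^D}\int\frac{\tilde h(s)}{G(s)}\,e^{-s\cdot u}\,ds,\qquad K=\partial_1\cdots\partial_DK_0.$$

By Fubini's theorem and Laplace inversion, $\int K_0(u)\Psi(a+u)\,du=h(a)$.

For a given $u$, shift the contour to $\operatorname{Re}s_l=3\operatorname{sign}u_l$. This bounds $K_0$ and its derivatives up to order $D$ by $C(1+|\eta|)^Ce^{\pi|\eta|_1/2-3|u|_1}$, which includes the asserted bound on $K$.

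Locally uniformly in $v$, the function $\Phi(v+(0,u))$ and its derivatives are $O((1+|u|_1)e^{|u|_1})$. We may therefore integrate by parts to get

$$\int K(u)\,\Phi(v+(0,u))\,du=e^{v_0}\int K_0(u)\Psi(a+u)\,du=H(v).$$

Differentiating in $v_j$ under the integral sign gives (6). ∎
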